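# Transferring Adversarial Robustness with a Learned Neighborhood Metric: a Label-Free Loss and the Price of a Frozen Encoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial contrastive learning trains one encoder without labels, freezes it, and expects linear probes on it to be accurate and robust. We ask how much this loses against training a robust predictor for each task. Starting from the learned metric of neighborhood component analysis (NCA), we define a label-free adversarial loss with a log-determinant term. We prove two guarantees for width-$k$ minimizers of the population loss over any linear function class.

First, on every $K$-class task whose label is shared by the two views, with $k\ge4K$, a ridge probe fitted on clean data has robust error $O(k+\lambda^{-1}\log K)$ times the best robust squared risk in the class, up to a regularization term. Here $\lambda$ is an eigenvalue of the augmentation graph. Second, for regression tasks that are linear in a $k$-dimensional teacher representation, under a nondegeneracy condition, the robust squared risk is within a factor $k$ of the optimum on all tasks at once.

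The second guarantee is nearly unimprovable. With unrestricted input dimension, the best worst-case factor attainable by any frozen encoder of width $d\ge k$ is $(k/\log d)^{1+o(1)}$ as $k/\log d\to\infty$, in every $\ell_p$ threat model.

## 1. Introduction

Contrastive learning produces an encoder before the downstream task is known. It pulls together the embeddings of two views $(x,x^+)$ of one image and pushes other images away. Ko et al. (2022) derived its standard objective from NCA (Goldberger et al., 2004), and combined their NCA-type losses with an adversarial term:

$$\mathcal L_{\rm IntNaCl}=\mathcal L_{\rm NaCl}+\alpha\,\mathcal L_{\rm Robust}.$$

In their experiments, a linear layer on the frozen encoder gains both standard and robust accuracy, including on a second dataset. Their theory covers a non-adversarial loss and leaves the integrated loss open.

There is a basic obstacle to any such theory. When the perturbation sets of two inputs overlap, a predictor must decide which input to protect. The right decision depends on the task, but a frozen encoder is built without knowing the task. The attacker, in contrast, knows the head. We therefore ask:

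> How close can one frozen encoder come, on every task, to the best robust predictor for that task, and can a label-free loss get that close?

Our contributions are the following.

- **A loss with accuracy and robustness guarantees.** We propose the volume NCA loss, **VolNCA**. For near-minimizers of its population version over a linear class, we extend the augmentation-graph guarantee of HaoChen et al. (2021) to robust classification error (Theorem 3.2). It needs width $k\ge4K$ and a positive Laplacian eigenvalue. It needs no conditional independence of views, no margin, and no adversarial training of the head.
- **A factor $k$ for all linear tasks.** For nondegenerate regression tasks that are linear in a $k$-dimensional teacher, a VolNCA minimizer is within a factor $k$ of the optimal robust squared risk on each task (Theorem 3.3). With a fixed metric, the factor is unbounded already for $k=2$ (Proposition 4.1).
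- **The price of freezing.** For the same kind of tasks, with unrestricted input dimension, the optimal factor at width $d\ge k$ is $(k/\log d)^{1+o(1)}$ (Theorem 4.2). Thus VolNCA is optimal up to $k^{o(1)}$ among encoders of width $\exp(k^{o(1)})$, even those built with all labels and unlimited computation.

Our guarantees concern VolNCA. They are not claims about minimizers of $\mathcal L_{\rm IntNaCl}$, although the lower bound applies to those encoders as it does to all others.

## 2. Related Work

**Contrastive learning and downstream error.** Saunshi et al. (2019) bound a supervised loss by the contrastive loss when views are independent given a latent class. The bounds of Chuang et al. (2020) and Ko et al. (2022) follow this line. HaoChen et al. (2021) remove the independence assumption and control the linear-probe error through the spectrum of the augmentation graph. These results concern clean inputs.

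**Designing adversarial positives.** Ho & Vasconcelos (2020) and Kim et al. (2020) use an attacked view as a positive. Zhang et al. (2022) first train a clean teacher $\phi$ and then distill it adversarially. The closest objective to ours is FARE (Schlarmann et al., 2024). With $B(x)$ the set of allowed perturbations of $x$, it reads

$$\mathcal L_{\rm FARE}(\tilde f)=\mathbb E\sup_{v\in B(x)}\|\tilde f(v)-\phi(x)\|^2 .\tag{1}$$

**Guarantees for robust transfer.** Zou & Liu (2023) bound the adversarial supervised risk by the adversarial contrastive risk in the latent-class model. Nern et al. (2023) bound the gap between robust and clean loss by the norm of the head times the sensitivity of the encoder. These bounds do not compare the probe with the best predictor for its task. We use an estimate of the second kind, and show that minimizing our loss ties the norm of the head to that optimum. Garg et al. (2018) construct robust features from the spectrum of a neighborhood graph.

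**Borrowed tools.** Log-determinant terms appear in metric learning (Bar-Hillel et al., 2005) and self-supervised learning (Ozsoy et al., 2022). Our analysis adapts the determinant-maximization method of Banach space theory (Lewis, 1979). The mere existence of a $k$-competitive encoder can also be deduced from the theorem of Kadec & Snobar (1971). Our upper bound for wide encoders uses Barvinok (2014). Our lower bound uses the graph of overlapping perturbation sets (Bhagoji et al., 2019) and the Hamming-code strategy for hat guessing (Lenstra & Seroussi, 2002).

## 3. An NCA-inspired Robust Loss and Its Downstream Guarantees

Section 3.1 defines the loss, Section 3.2 gives the property of its minimizers on which everything rests, and Section 3.3 states the guarantees. Proofs are in Appendix A.

Throughout, $(x,x^+)$ is an exchangeable pair in $\mathbb R^D$ with marginal $\mathcal D$, and $B(x)$ is the closed $\ell_p$ ball of radius $r>0$ around $x$. All functions are bounded and Borel, so suprema over $B(x)$ are universally measurable. Unmarked norms are Euclidean for vectors and spectral for matrices. The letters $C,c$ denote positive absolute constants.

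### 3.1 From supervised NCA to a volume loss

NCA selects $x_j$ as the neighbor of $x_i$ with probability proportional to $e^{-\|Ax_i-Ax_j\|^2}$, and it learns $A$. Its negative log-likelihood is a squared distance to the positive plus a log-partition term. For an anchor $a$ and negatives $z\sim N(0,\Sigma)$, that term is

$$\log\mathbb E_z e^{-\|a-z\|^2}=-\tfrac12\log\det(I+2\Sigma)-a^\top(I+2\Sigma)^{-1}a .$$

For large $\Sigma$, its average over anchors with second moment $\Sigma$ approaches $-\frac12\log\det\Sigma$ plus a constant. This calculation only motivates the definition below. No result assumes Gaussian features.

An encoder has an anchor branch $f$ and a key branch $\bar f$. We write $f$ for the pair, and linear maps act on both branches. For $\beta\ge0$ define

$$\mathcal E(f)=\mathbb E\sup_{v\in B(x)}\|f(v)-\bar f(x^+)\|^2+\beta\,\mathbb E\|\bar f(x)\|^2,\qquad \Sigma_f=\mathbb E\,\bar f(x)\bar f(x)^\top,$$

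$$\mathcal L_{\rm VolNCA}(f)=\mathcal E(f)-\tfrac12\log\det\Sigma_f .\tag{2}$$

The loss uses one untargeted attack per anchor and no labels. Embeddings are not normalized, so the encoder chooses the scale of each direction, as $A$ does in NCA.

Let $\mathcal F$ be a linear space of scalar pairs $(h,\bar h)$. We call $f\in\mathcal F^k$ a *$\xi$-minimizer* if the infimum of (2) over $\mathcal F^k$ is finite and $f$ is within $\xi$ of it. Put $\kappa=\exp(2\xi+\sqrt{8\xi})$, so that $\kappa=1$ for an exact minimizer.

### 3.2 A minimizer represents every robust function with a small head

**Lemma 3.1.** *Let $f\in\mathcal F^k$ be a $\xi$-minimizer, and let $\sigma_1\le\dots\le\sigma_k$ be the eigenvalues of $\Sigma_f$. Take any $h\in\mathcal F^m$. Let $\Gamma=\mathbb E[\bar h\bar f^\top]\Sigma_f^{-1}$ be its least-squares head, and let $\rho_1\ge\dots\ge\rho_m$ be the eigenvalues of the second-moment matrix of $\bar h-\Gamma\bar f$. Then*

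1. $\mathcal E(f)\le\kappa k/2$;
2. $\|\Gamma\|_F^2\le2\kappa\,\mathcal E(h)$;
3. $j\rho_j\le2e\kappa\,\sigma_j\,\mathcal E(h)$ *for $1\le j\le\min(k,m)$.*

The reason for part 2 is that a robust function with a large head could be mixed into $f$, gaining more volume than it costs in energy.

### 3.3 Downstream guarantees

**(I) Shared branches: classification.** Let $\mathcal H$ be a linear space of functions and $\mathcal F=\{(h,h):h\in\mathcal H\}$. For $\beta>0$, the infimum of (2) is finite as soon as $\mathcal H$ has dimension at least $k$ in $L^2(\mathcal D)$. The normalized Laplacian of the augmentation graph has min-max eigenvalues

$$\lambda_j=\inf_{\substack{V\subset L^2(\mathcal D)\\ \dim V=j}}\ \sup_{g\in V\setminus0}\frac{\mathbb E(g(x)-g(x^+))^2}{2\,\mathbb E g(x)^2}\in[0,2].$$

A *$K$-class task* is a label $Y\in[K]$ such that $(x,Y)$ and $(x^+,Y)$ have the same law. This holds when both views are augmentations of one labeled image. With $e_Y$ the one-hot label, set

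$$\varepsilon^*=\inf_{h\in\mathcal H^K}\mathbb E\sup_{v\in B(x)}\|h(v)-e_Y\|^2 .$$

If $\mathcal H$ contains all bounded Borel functions, $\varepsilon^*$ is at most twice the optimal robust classification error. The ridge probe

$$W=\arg\min_W\ \mathbb E\|e_Y-Wf(x)\|^2+\|W\|_F^2$$

sees only unattacked inputs. It predicts $\hat y(v)=\arg\max_i(Wf(v))_i$.

**Theorem 3.2.** *Let $0<\beta\le1$, let $f\in\mathcal F^k$ be a $1$-minimizer, and suppose $\lambda:=\lambda_{\lceil k/2\rceil}>0$. For every $K$-class task with $2\le K\le k/4$,*

$$\Pr[\hat y(x)\ne Y]\le C\,\frac{\log K}{\lambda}\,(\varepsilon^*+\beta),$$

$$\Pr[\exists v\in B(x):\hat y(v)\ne Y]\le C\Big(k+\frac{\log K}{\lambda}\Big)(\varepsilon^*+\beta).$$

The input dimension and the attack radius enter only through $\varepsilon^*$. A task that admits a robust solution therefore keeps one, up to the stated factor, however fragile the other features of the data are.

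**(II) A fixed teacher: regression.** Let $\phi$ be a given representation with values in $\mathbb R^k$, which need not be robust. The tasks are $y_w=\langle w,\phi\rangle$ for $w\in\mathbb R^k$. Define

$$R(h;w)=\mathbb E\sup_{v\in B(x)}(h(v)-y_w(x))^2,\qquad \mathrm{OPT}(w)=\inf_{h\in\mathcal H}R(h;w).$$

Take $x^+=x$, $\beta=0$ and $\mathcal F=\{(h,y_w):h\in\mathcal H,\ w\in\mathbb R^k\}$. Write $\bar f=A\phi$ and $f=A\tilde f$. Up to a constant, (2) becomes

$$\mathbb E\sup_{v\in B(x)}\|A(\tilde f(v)-\phi(x))\|^2-\log|\det A| .\tag{3}$$

This is (1) with a learned NCA metric.

**Theorem 3.3.** *Let $\mathcal H$ be a linear space, and suppose $\mathrm{OPT}(w)>0$ for all $w\ne0$. Then the infimum of (3) over $\tilde f\in\mathcal H^k$ and invertible $A$ is finite. Every $\xi$-minimizer satisfies*

$$R(\langle w,\tilde f\rangle;w)\le\kappa^2k\cdot\mathrm{OPT}(w)\qquad\text{for all }w\in\mathbb R^k .$$

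The head is the teacher's own $w$, so $\tilde f$ can replace $\phi$ without retraining any head.

## 4. The Price of a Frozen Encoder

We now test whether the learned metric is needed and whether any encoder could do much better. In this section $\mathcal H$ contains all bounded Borel functions.

### 4.1 The effect of the learned metric

**Proposition 4.1.** *For every $\epsilon\in(0,1)$ there is an instance with $k=2$ and a task $w$ on which every minimizer of (1) has $R(\langle w,\tilde f\rangle;w)\ge(1-\epsilon)/2$, although $\mathrm{OPT}(w)\le\epsilon$.*

*Proof.* On the line with $r=1$, give the points $-2,0,2$ masses $\epsilon,\frac{1-\epsilon}2,\frac{1-\epsilon}2$ and features $(-1,1),(-1,0),(1,0)$. The last two points share the perturbation $v=1$, so they contribute at least $1-\epsilon$ to (1). The total $1-\epsilon$ is attained by $\tilde f=(-1,1)$ on $[-3,-1]$ and $\tilde f=0$ elsewhere. Hence every minimizer has $\tilde f(-1)=(-1,1)$. For $w=(0,1)$ it has loss at least $1$ at the point $0$, whereas $h=0$ has risk $\epsilon$. ∎

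Under a fixed metric, one fragile direction occupies the untargeted attacker and leaves the other unprotected.

### 4.2 The effect of the width

Fix $p\in[1,\infty]$. An *instance* consists of a dimension $D$, a radius $r$, a finitely supported $\mathcal D$, and a teacher $\phi$ with values in $\mathbb R^k$. The *price* $P(k,d)$ is the infimum of all $P$ such that every instance has an encoder $f:\mathbb R^D\to\mathbb R^d$ with

$$\inf_{b\in\mathbb R^d}R(\langle b,f\rangle;w)\le P\cdot\mathrm{OPT}(w)\qquad\text{for all }w\in\mathbb R^k .$$

The encoder is arbitrary, and each head may be trained adversarially. Without an attacker, width $k$ would solve every task exactly.

**Theorem 4.2.** *Let $d\ge k$ and $\Lambda=k/\log d\ge C$. For every $p\in[1,\infty]$,*

$$\Lambda\,e^{-C\sqrt{\log\Lambda\,\log\log\Lambda}}\ \le\ P(k,d)\ \le\ \min\{k,\ C\Lambda\log\Lambda\}.$$

The upper bound is proved in Appendix B. The lower bound follows from the next statement, proved in Appendix C, which also covers binary classification.

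**Theorem 4.3.** *Under the assumptions of Theorem 4.2, put $\vartheta=\exp(C\sqrt{\log\Lambda\log\log\Lambda})$. There is an instance and a finite family of tasks $y_w$, each with $\mathbb E y_w^2\le4$, with the following properties.*

1. *Each task has a predictor that is exact on clean data and has robust squared risk at most $\vartheta/\Lambda$. Its sign predicts $\operatorname{sgn}y_w$ with robust error at most $\vartheta/\sqrt\Lambda$.*
2. *For every encoder into $\mathbb R^d$ and all affine heads, the robust squared risk and the robust error of the sign, averaged over the family, are both at least $1/\vartheta$. The same holds for encoders into $\{0,1\}^d$ with arbitrary heads.*

In the construction, each task becomes robustly solvable once a small set of inputs is given up. At a point shared by two balls, a large random table determines which of the two should be given up for each task. The encoder cannot pass this table to the head, so the head often protects the wrong one.

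## 5. Conclusion

With a learned NCA metric, label-free adversarial pretraining competes with task-specific robust training. For regression tasks linear in a $k$-dimensional teacher it loses at most a factor $k$, and no frozen encoder of width $d\ge k$ can guarantee less than $(k/\log d)^{1-o(1)}$.

The guarantees concern near-minimizers of a population loss over a linear class. They do not address optimization or sample size. The lower bound uses a very large input dimension, and it does not show that the term $k$ is necessary in the spectral setting of Theorem 3.2.

## References

- Bar-Hillel, A., Hertz, T., Shental, N., and Weinshall, D. Learning a Mahalanobis metric from equivalence constraints. *JMLR*, 2005.
- Barvinok, A. Thrifty approximations of convex bodies by polytopes. *IMRN*, 2014. arXiv:1206.3993.
- Bhagoji, A. N., Cullina, D., and Mittal, P. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.
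- Chuang, C.-Y., Robinson, J., Lin, Y.-C., Torralba, A., and Jegelka, S. Debiased contrastive learning. *NeurIPS*, 2020.
- Garg, S., Sharan, V., Zhang, B. H., and Valiant, G. A spectral view of adversarially robust features. *NeurIPS*, 2018.
- Goldberger, J., Roweis, S., Hinton, G., and Salakhutdinov, R. Neighbourhood components analysis. *NeurIPS*, 2004.
- HaoChen, J. Z., Wei, C., Gaidon, A., and Ma, T. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.
- Ho, C.-H. and Vasconcelos, N. Contrastive learning with adversarial examples. *NeurIPS*, 2020.
- Kadec, M. I. and Snobar, M. G. Certain functionals on the Minkowski compactum. *Mat. Zametki*, 1971.
- Kim, M., Tack, J., and Hwang, S. J. Adversarial self-supervised contrastive learning. *NeurIPS*, 2020.
- Ko, C.-Y., Mohapatra, J., Liu, S., Chen, P.-Y., Daniel, L., and Weng, T.-W. Revisiting contrastive learning through the lens of neighborhood component analysis: an integrated framework. *ICML*, 2022. arXiv:2112.04468.
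- Lenstra, H. W. and Seroussi, G. On hats and other covers. *ISIT*, 2002.
- Lewis, D. R. Ellipsoids defined by Banach ideal norms. *Mathematika*, 1979.
- Nern, L. F., Raj, H., Georgi, M., and Sharma, Y. On transfer of adversarial robustness from pretraining to downstream tasks. *NeurIPS*, 2023. arXiv:2208.03835.
- Ozsoy, S., Hamdan, S., Arik, S., Yuret, D., and Erdogan, A. Self-supervised learning with an information maximization criterion. *NeurIPS*, 2022.
- Saunshi, N., Plevrakis, O., Arora, S., Khodak, M., and Khandeparkar, H. A theoretical analysis of contrastive unsupervised representation learning. *ICML*, 2019.
- Schlarmann, C., Singh, N. D., Croce, F., and Hein, M. Robust CLIP: unsupervised adversarial fine-tuning of vision embeddings for robust large vision-language models. *ICML*, 2024. arXiv:2402.12336.
- Zhang, C., Zhang, K., Zhang, C., Niu, A., Feng, J., Yoo, C. D., and Kweon, I. S. Decoupled adversarial contrastive learning for self-supervised adversarial robustness. *ECCV*, 2022.
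- Zou, X. and Liu, W. Generalization bounds for adversarial contrastive learning. *JMLR*, 2023.

## Appendix A. Guarantees for VolNCA

### A.1 Proof of Lemma 3.1

The energy is homogeneous of degree two. For a matrix $M$ and a concatenation $f\oplus h$, pointwise comparison gives

$$\mathcal E(Mf)\le\|M\|^2\mathcal E(f),\qquad \mathcal E(f\oplus h)\le\mathcal E(f)+\mathcal E(h).\tag{S1}$$

Near-minimality says that every $f'\in\mathcal F^k$ satisfies

$$\tfrac12\log\frac{\det\Sigma_{f'}}{\det\Sigma_f}\le\mathcal E(f')-\mathcal E(f)+\xi .\tag{S2}$$

We may assume $\xi>0$, since the case $\xi=0$ follows by a limit. Put $\zeta=\sqrt{2\xi}$, so that $\kappa=e^{2\zeta+\zeta^2}$.

*Part 1.* With $f'=e^{-\zeta/2}f$, inequality (S2) gives

$$(1-e^{-\zeta})\,\mathcal E(f)\le\tfrac k2\zeta+\xi\le\tfrac k2\zeta(1+\zeta).$$

Now use $\zeta/(1-e^{-\zeta})\le e^\zeta$ and $1+\zeta\le e^\zeta$.

*Part 2.* Assume $\Gamma\ne0$. For $\theta>0$ let

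$$N=I+\theta^2\Gamma^\top\Gamma,\qquad f'=N^{-1/2}(f+\theta^2\Gamma^\top h).$$

Then $f'$ is the image of $f\oplus\theta h$ under $N^{-1/2}[\,I\ \ \theta\Gamma^\top]$, which has orthonormal rows. By (S1), $\mathcal E(f')\le\mathcal E(f)+\theta^2\mathcal E(h)$.

The $L^2$ projection of $\bar f'$ onto the span of the coordinates of $\bar f$ is $N^{1/2}\bar f$. Hence $\Sigma_{f'}\succeq N^{1/2}\Sigma_fN^{1/2}$. Since $\det N\ge1+\theta^2\|\Gamma\|_F^2$, inequality (S2) yields

$$\tfrac12\log(1+\theta^2\|\Gamma\|_F^2)\le\theta^2\mathcal E(h)+\xi .$$

Choose $\theta$ so that the logarithm equals $\tau=\zeta+\zeta^2$. Then $\theta^2\mathcal E(h)\ge\zeta/2$, and

$$\|\Gamma\|_F^2=\frac{e^\tau-1}{\theta^2}\le\frac{2\tau e^\tau}{\zeta}\,\mathcal E(h)\le2\kappa\,\mathcal E(h).$$

*Part 3.* Assume $\rho_j>0$. Rotating $f$ does not change the loss, so take $\Sigma_f=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$. Let the columns of $U$ be orthonormal eigenvectors for $\rho_1,\dots,\rho_j$. Form $f'$ by replacing the first $j$ coordinates of $f$ with $\theta U^\top h$. Again $\mathcal E(f')\le\mathcal E(f)+\theta^2\mathcal E(h)$.

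Regress $U^\top\bar h$ on the retained coordinates. The second-moment matrix of the residual dominates the one obtained from all of $\bar f$, and so is at least $\rho_jI$. By the Schur complement formula,

$$\det\Sigma_{f'}/\det\Sigma_f\ge(\theta^2\rho_j/\sigma_j)^j.$$

Take $\theta^2=e^{1+2\xi}\sigma_j/\rho_j$. Then (S2) gives $\theta^2\mathcal E(h)\ge j/2$, which proves the claim because $e^{2\xi}\le\kappa$. ∎

### A.2 Proof of Theorem 3.2

Here $\kappa$ is an absolute constant. Fix $h\in\mathcal H^K$, let $R=\mathbb E\sup_v\|h(v)-e_Y\|^2$, and put $\varepsilon=R+\beta$. The definition of a task gives

$$\mathbb E\|h(x^+)-e_Y\|^2=\mathbb E\|h(x)-e_Y\|^2\le R.$$

Therefore $\mathcal E(h)\le4R+\beta(2+2R)\le6\varepsilon$, and Lemma 3.1 gives $\|\Gamma\|_F^2\le C\varepsilon$.

*The residual.* Rotate $f$ so that $\Sigma=\Sigma_f$ is diagonal, and let $j\le K$. The functions $f_i/\sqrt{\sigma_i}$, $j\le i\le k$, are orthonormal. On their span, the $i$-th smallest eigenvalue of the form $\frac12\mathbb E(g(x)-g(x^+))^2$ is at least $\lambda_i$. Taking the trace,

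$$\frac{\kappa k}2\ge\mathcal E(f)\ge\mathbb E\|f(x)-f(x^+)\|^2\ge2\sigma_j\sum_{i=1}^{k-j+1}\lambda_i\ge\frac{\sigma_jk\lambda}2 .$$

The last step holds because at least $k/4$ of the indices are $\ge\lceil k/2\rceil$. Thus $\sigma_j\le\kappa/\lambda$, and part 3 of Lemma 3.1 gives

$$\mathbb E\|h(x)-\Gamma f(x)\|^2=\sum_{j=1}^K\rho_j\le C\varepsilon\,\frac{\log K}\lambda .$$

*Clean risk.* Comparing $W$ with $\Gamma$ in the ridge objective, and using $\lambda\le2$,

$$\mathbb E\|e_Y-Wf(x)\|^2\le2R+2\,\mathbb E\|h-\Gamma f\|^2+\|\Gamma\|_F^2\le C\varepsilon\,\frac{\log K}\lambda .\tag{S3}$$

*Robust risk.* The ridge solution is

$$W=\Gamma\Sigma(\Sigma+I)^{-1}+\mathbb E\big[(e_Y-h)(\Sigma^{-1/2}f)^\top\big]\,\Sigma^{1/2}(\Sigma+I)^{-1}.$$

By Bessel's inequality, the expectation has Frobenius norm at most $\sqrt R$. Hence $\|W\|\le\|\Gamma\|_F+\frac12\sqrt R\le C\sqrt\varepsilon$. Consequently,

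$$\mathbb E\sup_v\|Wf(v)-e_Y\|^2\le2\|W\|^2\mathcal E(f)+2\,\mathbb E\|Wf(x^+)-e_Y\|^2\le C\varepsilon\Big(k+\frac{\log K}\lambda\Big).\tag{S4}$$

A misclassified input has squared error at least $1/2$. Apply this to (S3) and (S4), and take the infimum over $h$. ∎

### A.3 Proof of Theorem 3.3

The map $(h,w)\mapsto\sqrt{R(h;w)}$ is a seminorm. So $\sqrt{\mathrm{OPT}}$ is a seminorm, and by assumption a norm. Taking $h=0$ shows that $\mathbb E\phi\phi^\top$ is invertible.

The first term of (3) is at least $\mathrm{OPT}(a)$ for each row $a$ of $A$. It therefore grows quadratically in $A$, uniformly in $\tilde f$, and the infimum is finite.

Apply Lemma 3.1 to the pair $(h,y_w)$, whose least-squares head is $\Gamma=w^\top A^{-1}$. By (S1),

$$R(\langle w,\tilde f\rangle;w)=\mathcal E(\Gamma f)\le\|\Gamma\|^2\mathcal E(f)\le\kappa^2k\,R(h;w).$$

Take the infimum over $h\in\mathcal H$. ∎

## Appendix B. The Upper Bound in Theorem 4.2

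Let $V_0$ be the kernel of $\sqrt{\mathrm{OPT}}$, and let $V_1$ be a complement, with dimensions $k_0$ and $k_1$. If $w\in V_0$, then any two support points with intersecting balls have the same value of $y_w$. So $w$ has a predictor with zero risk. Using $k_0$ coordinates for such predictors on a basis of $V_0$ reduces the problem to $V_1$, and we may assume $k_1\ge1$. Theorem 3.3 on $V_1$, with $\xi\to0$, gives $P(k,d)\le k$.

For the other bound we use Theorem 1.1 of Barvinok (2014):

> Let $n,m\ge1$ be integers, and let $\tau>1$ satisfy $(\tau-\sqrt{\tau^2-1})^m+(\tau+\sqrt{\tau^2-1})^m\ge6\binom{n+m}m^{1/2}$. For every symmetric convex body $\mathcal K\subset\mathbb R^n$ there is a symmetric polytope $Q$ with at most $8\binom{n+m}m$ vertices such that $Q\subset\mathcal K\subset\tau Q$.

Let $m=\lfloor\log d/(8\log\Lambda)\rfloor$. If $m=0$, then $k\le8\Lambda\log\Lambda$ and we are done. Otherwise $k/m\le16\Lambda\log\Lambda$.

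Apply the theorem to $\{w\in V_1:\mathrm{OPT}(w)\le1\}$ with $\tau^2=36e(1+k/m)$. For each vertex $w_i$, add a coordinate $h_i$ with $R(h_i;w_i)\le2$. Every $w\in V_1$ is $\tau\sqrt{\mathrm{OPT}(w)}$ times a convex combination of vertices. Since $\sqrt R$ is a seminorm, the corresponding head has risk at most

$$2\tau^2\,\mathrm{OPT}(w)\le C\Lambda\log\Lambda\cdot\mathrm{OPT}(w).$$

The total width is at most

$$k_0+8\binom{k_1+m}m\le8\binom{k+m}m\le\big(8e(1+k/m)\big)^m\le\Lambda^{8m}\le d .\qquad∎$$

## Appendix C. Proof of Theorem 4.3

We use the convention $\operatorname{sgn}0=1$.

### C.1 Parameters, tasks and patterns

Let $L=\log\Lambda$ and $t=\lceil\sqrt{L/\log L}\,\rceil$. Let $s$ be the least power of two with $s\ge4\Lambda^{2/t}$. For a large absolute constant $C_1$, set

$$\Delta=d^{10},\qquad\eta^2=\frac{C_1ts}\Lambda,\qquad m=\lceil\log_2(1/\eta)\rceil,\qquad\delta=(4m^2)^{-t}.$$

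Each of $t$, $s$ and $1/\delta$ is at most $e^{C\sqrt{L\log L}}$. For large $\Lambda$ it follows that

$$2^ts^{-t/2}\le\eta^2,\qquad\eta\le\delta/8,\qquad s^t\le\Lambda^3,\qquad60t^2s\le\Lambda\le k\le d.\tag{S5}$$

Let $G=\mathbb F_2^{\log_2s}$. Tasks are indexed by arrays $a\in\mathcal A=[\Delta]^{[t]\times G}$. For $\gamma\in G^t\setminus\{0\}$, the *pattern* $u(a,\gamma)$ is obtained from $a$ by replacing the entry $(i,\gamma_i)$ of each row $i$ with a symbol $*$. We say that $a$ *matches* this pattern. Note that a pattern determines its $\gamma$.

**Lemma C.1.** *There are unit vectors $w_a,q_u\in\mathbb R^k$ such that $\langle w_a,q_u\rangle\ge\delta/2$ if $a$ matches $u$, and $|\langle w_a,q_u\rangle|\le2\eta$ otherwise.*

*Proof.* Markov's polynomial inequality gives $|Q'(0)|\le4m^2\max_{[0,1/2]}|Q|$ when $\deg Q\le m$. By finite-dimensional duality, there are finitely many $\rho_l\in[0,1/2]$ and reals $\nu_l$ such that $Z=\sum_l|\nu_l|\le4m^2$ and $\sum_l\nu_lQ(\rho_l)=Q'(0)$ for all such $Q$.

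Put $\Phi(n)=Z^{-1}\sum_l\nu_l\rho_l^n$. Then $\Phi(1)=1/Z$, $\Phi(n)=0$ for $2\le n\le m$, and $|\Phi(n)|\le2^{-n}$ for all $n\ge1$.

Map a string $b$ over $[\Delta]\cup\{*\}$ to the unit vector $\bigotimes_j(\sqrt\rho\,e_0+\sqrt{1-\rho}\,e_{b_j})$. Strings at Hamming distance $n$ then have inner product $\rho^n$. Take the direct sum over $\rho=\rho_l$ with weights $\sqrt{|\nu_l|/Z}$, attaching the sign of $\nu_l$ on the pattern side. Then take the tensor product over the $t$ rows.

This gives unit vectors with inner product $\prod_i\Phi(n_i)$, where $n_i\ge1$ is the distance between the $i$-th rows of $a$ and $u$. The product equals $Z^{-t}\ge\delta$ for a match. Otherwise some $n_i\ge2$, and its absolute value is at most $\eta$.

The logarithm of the number of vectors is at most $12ts\log d$. By the Johnson–Lindenstrauss lemma, they can be mapped to unit vectors in $\mathbb R^k$ with inner products changed by at most $\eta$, provided $k\ge C\eta^{-2}ts\log d$. This holds when $C_1$ is large. ∎

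### C.2 The instance

Let $z$ be uniform on the sphere of radius $\sqrt k$ in $\mathbb R^k$. Let $\pi$ round the sphere to a nearest point of a finite $\eta$-net in it. Define the measure-preserving involution

$$T_uz=\begin{cases}z-2\langle q_u,z\rangle q_u,&|\langle q_u,z\rangle|\le2,\\ z,&\text{otherwise.}\end{cases}$$

Independently of $z$, draw a uniform table $g:[t]\times G\times[\Delta]\to\{0,1\}$ and an independent uniform shift $\sigma\in G^t$. Write $\omega=(g,\sigma,z)$. The data point, teacher and tasks are

$$x(\omega)=(g,\sigma,\pi z),\qquad\phi(x)=\pi z,\qquad y_a=\langle w_a,\phi\rangle .$$

In particular, $\mathbb Ey_a^2\le(1+\eta)^2\le4$. The *syndrome* $\chi(\omega,a)\in G^t$ has coordinates

$$\chi_i=\sigma_i+\sum_{j\in G}g(i,j,a_{ij})\,j .$$

It depends on $\omega$ only through $(g,\sigma)$. For fixed $a$, it is uniform and independent of $z$.

Call $u=u(a,\gamma)$ *open* at $\omega$ if $\chi_i\in\{0,\gamma_i\}$ for all $i$. Changing the entry $(i,\gamma_i)$ of $a$ changes $\chi_i$ by $0$ or $\gamma_i$. So openness does not depend on which matching $a$ is used.

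Put $\omega^u=(g,\sigma+\gamma,T_uz)$. The map $\omega\mapsto\omega^u$ is a measure-preserving involution. It adds $\gamma$ to every syndrome and preserves the openness of $u$. Join $x(\omega)$ and $x(\omega^u)$ whenever $u$ is open at $\omega$. This defines a finite graph without loops, say on $n$ vertices.

We place its vertices in $\mathbb R^D$ so that adjacent pairs are at distance exactly $2r$ and all other pairs are farther apart.

- For $p=\infty$, assign distance $1$ to adjacent pairs and $2$ to the others. Map each vertex to its vector of distances, which is an isometry.
- For $p<\infty$, use one coordinate per edge, equal to $1$ at its endpoints and $0$ elsewhere. Give each vertex $x$ a private coordinate equal to $(n-\deg x)^{1/p}$. The $p$-th power of the distance is then $2n-2$ for adjacent pairs and $2n$ otherwise.

Two balls now intersect exactly when their centers are adjacent. No ball contains a second data point.

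### C.3 Each task has a robust predictor

Fix $a$. Call a data point a *hub* if at least $t/2$ coordinates of its syndrome vanish. Hubs have mass at most $2^ts^{-t/2}\le\eta^2$.

Suppose that an edge comes from a pattern that $a$ matches. In every row, at least one endpoint has syndrome zero, so at least one endpoint is a hub. Adjacent non-hubs are therefore joined only by patterns that $a$ does not match. By Lemma C.1, their values of $y_a$ differ by at most $4\cdot2\eta+2\eta=10\eta$. Across any edge, the values differ by at most $4+2\eta\le5$.

For each $v$, choose a data point $x_v$ whose ball contains $v$, preferring a non-hub, and set $h(v)=y_a(x_v)$. Set $h=0$ outside all balls. Then $h$ is exact on clean data. Its error is at most $10\eta$ on the ball of a non-hub and at most $5$ on the ball of a hub. Hence

$$R(h;w_a)\le125\eta^2.$$

The sign of $h$ can be wrong on $B(x)$ only if $x$ is a hub or $|\langle w_a,z\rangle|\le11\eta$. A coordinate of $z$ has density at most $C$, so the robust error is at most $C\eta$. This proves part 1.

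### C.4 No frozen encoder serves all tasks

Fix an encoder and a head for each $a$. Let $\Psi\subset\{\pm1\}^{\mathcal A}$ be the set of sign vectors that the heads produce as their common input ranges over the whole code space. Let $\psi_v\in\Psi$ be the vector produced at the input $v$.

For affine heads on $\mathbb R^d$, the set $\Psi$ has VC dimension at most $d$, so Sauer's lemma gives $|\Psi|\le(|\mathcal A|+1)^d$. For $d$-bit codes, $|\Psi|\le2^d$. In both cases,

$$\log(2|\Psi|)\le3dts\log\Delta .\tag{S6}$$

**Sign reversal.** Suppose that $a$ matches $u$. Write $w_a=\theta q_u+\sqrt{1-\theta^2}\,q'$ with $q'$ a unit vector orthogonal to $q_u$, so that $\theta\ge\delta/2$. Define

$$F_{a,u}=\{z:\ 1\le|\langle q_u,z\rangle|\le2,\ \ |\langle q',z\rangle|\le\delta/4\}.$$

This set is $T_u$-invariant. On it, $\langle w_a,z\rangle$ and $\langle w_a,T_uz\rangle$ have opposite signs and absolute values at least $\delta/4$. After rounding by $\pi$, the signs are unchanged and the absolute values are at least $\delta/8$.

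Two coordinates of $z$ have joint density $\frac{k-2}{2\pi k}\big(1-\frac{z_1^2+z_2^2}k\big)^{(k-4)/2}$. This is at least $c$ when $z_1^2+z_2^2\le5$ and $k\ge10$. So all the sets $F_{a,u}$ have one common probability $p_0\ge c\delta$.

**The attack.** Let $v(\omega,u)$ be the midpoint of $x(\omega)$ and $x(\omega^u)$, so that $v(\omega^u,u)=v(\omega,u)$. Draw $a$ uniformly and put $\gamma=\chi(\omega,a)$. If $\gamma\ne0$, the pattern $u=u(a,\gamma)$ is open, and the attacker moves $x(\omega)$ to $v(\omega,u)$.

Let $S$ be the probability that $\gamma\ne0$, that $z\in F_{a,u}$, and that the predicted sign is wrong. Define

$$e_{a,u}(z)=\mathbf 1\{z\in F_{a,u}\}\operatorname{sgn}\langle w_a,z\rangle.$$

With $u=u(a,\gamma)$ in each term,

$$S=\frac{(1-s^{-t})p_0}2-\frac12\sum_{\gamma\ne0}I_\gamma,\qquad I_\gamma=\mathbb E\big[\mathbf 1\{\chi=\gamma\}\,e_{a,u}(z)\,\psi_{v(\omega,u)}(a)\big].\tag{S7}$$

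For fixed $a$ and $\gamma$, substitute $\omega\mapsto\omega^u$. This fixes the midpoint, negates $e_{a,u}$, and turns the event $\chi=\gamma$ into $\chi=0$. Adding the two expressions for $I_\gamma$ gives

$$2I_\gamma=\mathbb E\big[(\mathbf 1\{\chi=\gamma\}-\mathbf 1\{\chi=0\})\,e_{a,u}(z)\,\psi_{v(\omega,u)}(a)\big].$$

**Bounding $I_\gamma$.** Condition on $u$, $\sigma$, $z$, and all of $g$ except the $t\Delta$ bits $g(i,\gamma_i,\cdot)$. The task $a$ is now determined by the uniform vector $b\in[\Delta]^t$ that fills in the stars of $u$. The midpoint may depend on the remaining bits, but it does not depend on $b$. Hence

$$2|I_\gamma|\le\mathbb E\max_{\psi\in\Psi}|X_\psi|,\qquad X_\psi=\mathbb E_b\big[(\mathbf 1\{\chi=\gamma\}-\mathbf 1\{\chi=0\})\,e_{a,u}(z)\,\psi(a)\big].$$

Fix $\psi$, and regard $X_\psi$ as a function of the $t\Delta$ bits. Complementing all of them adds $\gamma$ to $\chi$ and negates $X_\psi$, so its mean is zero. Flipping one bit affects only a $1/\Delta$ fraction of the vectors $b$, so it changes $X_\psi$ by at most $2/\Delta$.

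By the bounded-differences inequality, $X_\psi$ is sub-Gaussian with variance proxy $t/\Delta$. The set $\Psi$ is not random, so the sub-Gaussian maximal inequality gives

$$2|I_\gamma|\le\sqrt{2t\log(2|\Psi|)/\Delta}.$$

By (S5) and (S6), for large $\Lambda$,

$$\sum_{\gamma\ne0}2|I_\gamma|\le s^t\sqrt{\frac{60t^2s\,d\log d}{d^{10}}}\le d^{-1/2}\le\Lambda^{-1/2}\le\frac{p_0}2 .$$

Substituting in (S7) gives $S\ge p_0/8\ge c\delta$.

On the event counted by $S$, the head has the wrong sign while $|y_a(x)|\ge\delta/8$. The average robust error is therefore at least $c\delta$, and the average robust squared risk is at least $c\delta^3$. Both are at least $1/\vartheta$, which proves part 2. ∎

For every encoder, part 2 gives a task whose best head has risk at least $1/\vartheta$, while part 1 bounds its optimum by $\vartheta/\Lambda$. Thus $P(k,d)\ge\Lambda/\vartheta^2$, which completes the proof of Theorem 4.2.
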